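# Real-Time Tracking without a Motion Model: A Sharp Bhattacharyya Threshold in Independent Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a non-rigid object, described by its color distribution and a speed limit, can be tracked indefinitely in the image plane. The initial location is known, and the trajectory is arbitrary but does not react to the noise. Given the trajectory, the pixels are independent, with known positive distributions on finitely many colors. A single critical contrast, defined by a Bhattacharyya coefficient, separates two extremes. Above it, a causal tracker with bounded expected work per frame has bounded expected error for all trajectories and all times. Below it, the target has a random motion under which the infinite video and an empty video have mutually absolutely continuous laws, and the worst-case error of every tracker grows linearly. At the critical contrast the error is unbounded. For targets that fill a fixed fraction of a window of radius $h$ and move at most $R$ pixels per frame, the squared critical contrast has order $\min\{1,h^{-2}\log(1+R/h)\}$, and window histograms attain this order.

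## 1 Introduction

A tracker is often expected to run indefinitely, at small cost per frame, on an object whose shape and dynamics are unknown. Comaniciu, Ramesh and Meer [7] addressed this task by describing the object through its colors, searching near its previous location, and scoring candidates with the Bhattacharyya coefficient. They justified the score by its connection with the Bayes error for two distributions. That argument concerns a single decision. It does not tell us how different the colors must be for the track to last, or whether unlimited computation could follow fainter objects.

This paper answers both questions when the pixels are conditionally independent with known distributions, and the target follows any trajectory of bounded speed chosen independently of the noise. Tracking with bounded error is possible exactly when a Bhattacharyya coefficient of some finite length falls below an explicit value. It is then possible with bounded expected work per frame. The main result is the converse: at every contrast below the critical one, the target can move so that even its presence cannot be decided reliably from the whole infinite video.

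Section 2 gives the model, and Section 3 states the threshold theorem. The tracker is built in Section 4. Section 5 evaluates the threshold in terms of size and speed, and Section 6 discusses limitations and the sources of the methods. The lower bounds are proved in the Appendix.

## 2 Likelihood Ratio Analysis

### 2.1 Video Model

Pixels are points of $\mathbb Z^2$, $\|\cdot\|$ is the maximum norm, and $B_b=\{0,\dots,b-1\}^2$. Fix integers $R,h\ge1$ and a nonempty family $\mathcal S$ of nonempty subsets of $\{x:\|x\|\le h\}$, the possible shapes. A *trajectory* is any sequence $\gamma=(y_t,S_t)_{t\ge1}$ with
$$y_0=0,\qquad \|y_t-y_{t-1}\|\le R,\qquad S_t\in\mathcal S .$$
It occupies the set $O=\{(t,x):x\in y_t+S_t\}$.

Let $p\ne q$ be strictly positive distributions on a finite set of colors, and let $\theta\in(0,1]$ be the *contrast*. Under $P_\gamma$ the colors $\omega_z$, $z=(t,x)$, are independent, with distribution $q_\theta=(1-\theta)p+\theta q$ on $O$ and $p$ elsewhere. Thus clutter occludes each target pixel with probability $1-\theta$. Under $P_0$ every pixel has distribution $p$.

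A *tracker* computes $\hat y_t$ from the first $t$ frames and knows all parameters except $\gamma$. The minimax error is
$$\mathcal E_T=\inf_{\hat y}\ \sup_\gamma\ \max_{t\le T}E_\gamma\|\hat y_t-y_t\| .$$
Ignoring the video gives $\mathcal E_T\le RT$. The letters $c,C$ denote positive constants that may depend on the model and on fixed contrasts, but never on time or on the trajectory.

### 2.2 Likelihood Ratios and Divergences

Put $\xi(u)=q_u/p_u-1$ and $\chi=\sum_up_u\xi(u)^2$. A *prior* $\mu$ is a law on trajectories, or more generally on occupied sets. For finitely many frames, the likelihood ratio of the mixture $P_\mu$ to $P_0$ is
$$W=W^\theta=E_\mu L_O,\qquad L_O=\prod_{z\in O}\bigl(1+\theta\xi(\omega_z)\bigr).\tag{1}$$
If $O,O'$ are independent samples from $\mu$, then
$$E_0W^2=E\,(1+\theta^2\chi)^{|O\cap O'|}.\tag{2}$$
Norms of functions of the video are taken under $P_0$.

Let $N_s$ be the Markov operator that keeps each pixel with probability $s$ and otherwise resamples it from $p$. Resampling turns contrast $\theta$ into contrast $s\theta$, and $N_sW^\theta=W^{s\theta}$.

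For frames $Y_A$ and side information $Z$, which may include other frames, define
$$D(Y_A\mid Z)=E\,\mathrm{KL}\bigl(\mathrm{Law}(Y_A\mid Z)\,\|\,P_0\bigr).$$
Since $P_0$ is a translation invariant product measure, three rules hold.

- **(D1)** For disjoint $A,A'$, $\;D(Y_A,Y_{A'}\mid Z)=D(Y_{A'}\mid Z)+D(Y_A\mid Y_{A'},Z)$.
- **(D2)** The difference $D(Y_A\mid Z,Z')-D(Y_A\mid Z)$ is the mutual information $I(Y_A;Z'\mid Z)$. It lies between $0$ and the entropy of $Z'$.
- **(D3)** Translating each frame by a function of $Z$ leaves $D(Y_A\mid Z)$ unchanged.

## 3 Bhattacharyya Coefficient Based Criterion for Tracking

Since no motion model is given, we compare the background with the least favorable prior on $n$ frames:
$$\rho_n=\max_\mu E_0\sqrt W,\qquad K_n=\min_\mu E_0[W\log W].$$
Thus $\rho_n$ is the largest Bhattacharyya coefficient between a video with a target and one without. Call $\theta$ *supercritical* if
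$$(2Rn+1)\,\rho_n<1\quad\text{for some }n.\tag{3}$$
The coefficient $\rho_n$ is continuous in $\theta$, and it is nonincreasing in $\theta$ by Jensen's inequality for $N_s$. The supercritical contrasts therefore form an interval $(\theta_c,1]$, with $\theta_c=1$ if there are none. Theorem 2 below shows that $\theta_c>0$.

**Theorem 1** *In the model of Section 2.1 the following hold.*

**(a)** *If $\theta>\theta_c$, then $\rho_n\le Ce^{-cn}$, and there is a tracker such that*
$$P_\gamma(\|\hat y_t-y_t\|>r)\le Ce^{-cr}\quad\text{for all }\gamma,t,r .$$
*Every moment of the number of operations it performs at frame $t$ is bounded uniformly in $\gamma$ and $t$.*

**(b)** *If $\theta=\theta_c$, then $\mathcal E_T\ge c\sqrt{T/\log T}$ for large $T$.*

**(c)** *If $\theta<\theta_c$, there is a prior $\mu$ on infinite trajectories such that $P_\mu$ and $P_0$ are mutually absolutely continuous. Moreover, $\inf_n\rho_n>0$, and $\mathcal E_T\ge cT$ for large $T$.*

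The theorem has three consequences.

1. Condition (3) is necessary and sufficient for bounded error.
2. Requiring bounded expected work per frame does not raise the threshold.
3. There is no interval of contrasts in which every target can be detected reliably but cannot be followed.

Thresholds of this kind were known on trees. Yuille and Coughlan [18] found a Bhattacharyya order parameter for road tracking, and exact detection thresholds on trees appear in [1, 3]. For motion on a line, every fixed contrast is detectable [1, 3, 6]. For motion in the plane, the unpredictable paths of [2] give undetectability at sufficiently small contrast [3]. That second moment argument does not identify the threshold.

When a one-pixel target follows a prescribed random walk, (1) is the partition function of a directed polymer. The corresponding Bayesian tracking problem is studied in [12, 14]. The closest result to Theorem 1(c) is that of Junk and Lacoin [10, 11], who proved that the polymer transition is sharp for a fixed walk with independent increments. In the plane, however, every such walk with bounded steps is detectable at every contrast [11, 13]. The prior in (c) must therefore be of another kind, and we construct it from the failure of (3) alone.

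## 4 Tracking Algorithm

### 4.1 Target Verification

**Lemma 1** *The following are equivalent, and they imply $\rho_n\le Ce^{-cn}$.*

1. *Condition (3) holds.*
2. *$K_n>2\log(2Rn+1)$ for some $n$.*
3. *There are $n_0$ and $\kappa>0$ such that, for each multiple $n$ of $n_0$, some test on $n$ frames accepts with probability at most $e^{-\kappa n}$ under $P_0$ and at least $1-e^{-\kappa n}$ under every $P_\gamma$. It reads only pixels within $(R+5h)n$ of the origin and uses $O(n^3)$ operations.*

*Proof.* Jensen's inequality gives $K_n\ge-2\log\rho_n$, so 1 implies 2.

Suppose 2 holds at length $n_0$, and let $W$ attain $K_{n_0}$. Differentiating along the segment from $W$ to $L_{O(\gamma)}$ shows that $E_\gamma\log W\ge K_{n_0}$ for every $\gamma$. Choose $\tau$ strictly between $2\log(2Rn_0+1)$ and $K_{n_0}$.

Divide $kn_0$ frames into $k$ blocks. Give each sequence $z_0=0,z_1,\dots,z_{k-1}$ with steps of norm at most $Rn_0$ the score
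$$\sum_j\log W(\text{block $j$ translated by }-z_j).$$
Accept if the largest score is at least $k\tau$. Dynamic programming finds it in $O(k^3)$ operations. By Markov's inequality, the acceptance probability under $P_0$ is at most $(2Rn_0+1)^{2k}e^{-k\tau}$. Under $P_\gamma$, the sequence $z_j=y_{jn_0}$ gives independent bounded terms with means at least $K_{n_0}$. Hoeffding's inequality now gives 3.

Given 3, apply the Cauchy–Schwarz inequality on the acceptance region and on its complement. This gives $\rho_n\le2e^{-\kappa n/2}$ for multiples of $n_0$. Since $\rho_n$ is nonincreasing in $n$, exponential decay and 1 follow. ∎

### 4.2 Search with Backtracking

Let $\theta>\theta_c$. Take a multiple $n$ of $n_0$ so large that, with $b=(R+5h)n$,
$$(16kb+1)^2e^{-\kappa kn}\le(2e)^{-k}\quad\text{for all }k\ge1.\tag{4}$$
The tracker keeps estimates $c_j$ of $y_{jn}$, starts from $c_0=0$, and reports $\hat y_t=c_{\lfloor t/n\rfloor}$.

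**Location Update at Frame $jn$**

1. Set $k=1$.
2. For each $z$ with $\|z-c_{j-k}\|\le8kb$, apply the test of length $kn$ to the last $kn$ frames, with $z$ as origin.
3. If a test accepts, set $c_j=z$ for the first such $z$, set $k_j=k$, and stop.
4. If $k=j$, set $c_j=0$ and $k_j=j$, and stop. Otherwise increase $k$ by one and return to Step 2.

### 4.3 Error and Cost

We now prove Theorem 1(a). Fix $\gamma$, and put $e_j=\|c_j-y_{jn}\|/b$ and $k_0=0$. Call $j$ *false* if its update stopped in Step 3 with $\|c_j-y_{(j-k_j)n}\|>2k_jb$. The accepting test then saw only background. For false $j$ we have $e_j\le e_{j-k_j}+9k_j$, and for all other $j$ we have $e_j\le3k_j$.

Starting from $j$, pass from $i$ to $i-k_i$ until reaching an index $j-m$ that is not false. Then
$$e_j\le3k_{j-m}+9m.$$
For a given $m$, this requires a chain of false acceptances on consecutive time intervals of total length $mn$, starting from $c_{j-m}$. There are at most $2^m$ choices of intervals. By (4), such a chain has probability at most $e^{-m}$, conditionally on the first $(j-m)n$ frames. These frames determine $k_{j-m}$. Hence, for any $J$, the finite number $M=\max_{j\le J}E_\gamma e^{e_j/18}$ satisfies
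$$M\le\sum_{m\ge0}e^{-m/2}\,\max_{i\le J}E_\gamma e^{k_i/6}.\tag{5}$$

If $k_i>k\ge1$, then either $e_{i-k}>8k$ or the test of length $kn$ rejected at the true location. Therefore
$$P_\gamma(k_i>k)\le\min\{1,Me^{-4k/9}\}+e^{-k}\le\sqrt M\,e^{-2k/9}+e^{-k}.$$
Since $2/9>1/6$, (5) gives $M\le C\sqrt M$. Thus $M$ is bounded independently of $J$ and $\gamma$, and both $e_j$ and $k_j$ have uniform exponential tails. The update costs $O(k_j^6)$ operations, and the target moves by at most $b$ between updates. ∎

## 5 Dependence on Size and Speed

The coefficient $\rho_n$ compares whole videos. The next result relates it to the distance between color distributions used in [7].

**Theorem 2** *Suppose every shape has at least $ah^2$ pixels, where $a>0$. There are $c,C$, depending only on $p,q,a$, such that*
$$\min\Bigl\{1,\;c\,\frac{\log(1+R/h)}{h^2}\Bigr\}\le\theta_c^2\le C\,\frac{\log(1+R/h)}{h^2}.\tag{6}$$
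*When $\theta^2$ exceeds the right side, the tests in Section 4 can be computed from color histograms of square windows.*

The squared distance $d^2=1-\sum_u\sqrt{p_uq_{\theta,u}}$ is comparable to $\theta^2$, with constants depending on $p,q$. Up to constants, tracking is therefore possible exactly when the area of the target times $d^2$ exceeds $\log(1+R/h)$. For a slow target, with $R\le h$, the critical value of $d^2$ has order $R/h^3$. Using the full images in place of histograms improves the critical contrast by at most a constant factor.

## 6 Discussion

The results rely on independent clutter and on a trajectory that does not react to the noise. The constants in Theorem 1(a) are not uniform as $\theta$ approaches $\theta_c$. The work is bounded in moments rather than deterministically, and the tracker rereads a random number of past frames, which has an exponential tail. We make no claim that the mean shift iteration itself reaches $\theta_c$. Whether absolute continuity can hold at $\theta_c$ remains open.

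Several ingredients have earlier sources. Condition (3) is a minimax form of the finite-size criterion of Comets and Vargas [8]. The backtracking search is in the spirit of sequential decoding [9]. Lemma 3 adapts the idea of scanning for rare large likelihood ratios from [10, 11]. The relation between divergence and posterior overlap is standard for polymers [5], and complex noise parameters are used for smoothing estimates in [15]. The new part is the construction for Theorem 1(c). It trades a small loss of contrast for the ability to steer a least favorable motion, and then joins pieces of that motion without assuming any Markov or mixing property.

## APPENDIX

### Proof of Theorem 1(c)

Fix $\theta<\theta_1<\theta_c$. Since $\theta_c$ is not supercritical, Lemma 1 gives
$$K_T(\theta_c)\le2\log(2RT+1)\quad\text{for all }T.\tag{A.1}$$
From (A.1) we extract a stationary motion and insert free steps into it. We then cut it into independent pieces of rapidly increasing length. Lemma 2 will hide the bulk of each piece, and Lemmas 5–7 will control the junctions.

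**Lemma 2** *There is $\lambda\in(0,1/4]$, depending only on $p,q,\theta,\theta_1$, with the following property. Let $O$ be a random subset of a finite set of pixels. If two independent copies intersect with probability at most $\alpha$, and $\|W^{\theta_1}\|_{4/3}\le A$, then $\|W^\theta-1\|_1\le2A\alpha^\lambda$.*

*Proof.* We use two known results.

- Hypercontractivity [16, Chapter 10]: $\|N_{s_0}f\|_2\le\|f\|_{4/3}$ for $s_0=(\min_up_u)^{1/4}/\sqrt3$.
- Stein's theorem [17, Chapter III]: a symmetric Markov semigroup extends analytically to contractions of $L^r$ in the sector $|\arg z|<\frac\pi2(1-|2/r-1|)$. We apply it to $N_{e^{-z}}$ with $r=4/3$.

Let $f(z)=N_{e^{-z}}W^{\theta_1}-1$. Choose $\tau>\log(\theta_1/\theta)$ with $(1+e^{-2\tau}\theta_1^2\chi)^2\le1+s_0^2\theta_1^2\chi$. When $\operatorname{Re}z=\tau$, the computation behind (2) and the Cauchy–Schwarz inequality give
$$\|f(z)\|_2^2=E\bigl[(1+e^{-2\tau}\theta_1^2\chi)^{|O\cap O'|}-1\bigr]\le\sqrt\alpha\,\|N_{s_0}W^{\theta_1}\|_2\le\sqrt\alpha A .$$
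Note that $A\ge1$. On the triangle $|\arg z|\le\pi/8$, $\operatorname{Re}z\le\tau$, we have $\|f\|_{4/3}\le2A$, and on its vertical side $\|f\|_{4/3}\le2A\alpha^{1/4}$. The function $\log\|f\|_{4/3}$ is subharmonic. The claim follows with $4\lambda$ equal to the harmonic measure of the vertical side, seen from $\log(\theta_1/\theta)$. ∎

From now on, $\beta=\lambda/10$.

**Lemma 3** *There is a prior with stationary steps and shapes such that, for every $n$, its translate by an independent uniform point of $B_n$ satisfies $E_0(W^{\theta_c})^{4/3}\le C$ on the first $n$ frames.*

*Proof.* Let $\mu_T$ attain $K_T(\theta_c)$, and extend its trajectories arbitrarily beyond $T$. Shift the sequence of steps and shapes by a uniform time in $\{0,\dots,T-1\}$. Take a subsequential weak limit as $T\to\infty$. The limit is stationary.

Let $P$ be the law of the $n$ translated frames in the statement. We claim that for every event $A$ depending on finitely many of their pixels,
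$$P(A)\le C\alpha^{1/3},\qquad\text{where }\alpha=P_0(A)>0.\tag{A.2}$$
Taking $A=\{W>u\}$ then gives $u\alpha\le C\alpha^{1/3}$. Thus $P_0(W>u)\le Cu^{-3/2}$, which proves the lemma.

To prove (A.2), draw a trajectory from $\mu_T$ and an independent uniform translate $\Lambda$ of $n\mathbb Z^2$. Define $g_t\in\Lambda$ by $y_t-g_t\in B_n$. This difference is uniform and independent of the trajectory. Say that $A$ occurs at $(t,g)$ if frames $t+1,\dots,t+n$, translated by $-g$, lie in $A$. Then $P(A)$ is the limit of the average, over $0\le t\le T-n$, of the probability that $A$ occurs at $(t,g_t)$.

Fix $\Lambda$, an integer $M\ge1$, and one residue class of these times modulo $n$. It contains $J\le T/n$ times. Divide them into runs of $M$ consecutive times. Let $w_i$ be the location at the start of run $i$, rounded down to $Mn\mathbb Z^2$. The sequence $w$ has at most $C^{1+J/M}$ possible values, and $\|g_t-w_i\|\le(R+2)Mn$ throughout run $i$.

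For each possible $w$, let $X_w$ count the times at which $A$ occurs at some point of $\Lambda$ within this distance of the corresponding $w_i$. Under $P_0$, it is a sum of $J$ independent indicators with means at most $CM^2\alpha$. Hence
$$\log E_0\exp(\max_wX_w)\le C(1+J/M+JM^2\alpha).$$
Apply the entropy inequality $E_Qf\le\mathrm{KL}(Q\|P_0)+\log E_0e^f$ to $f=\max_wX_w$. The expected number of occurrences at $(t,g_t)$ in this class is at most
$$K_T+C(1+J/M+JM^2\alpha).$$
Sum over the $n$ classes, divide by $T$, and use (A.1). This gives $P(A)\le C(1/M+M^2\alpha)$. The choice $M=\lceil\alpha^{-1/3}\rceil$ proves (A.2). ∎

We next slow this motion down. Call its time steps *slots*, and let $\sigma_t$ be independent Bernoulli variables with mean $\varepsilon$. Slot $t$ is shown in $1+\sigma_t$ frames at contrast $\theta_1$, with the same occupied set and independent colors. Likelihood ratios are computed given $\sigma$.

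**Lemma 4** *For some $\varepsilon>0$ and every $n$, the first $n$ slots, translated by an independent uniform point of $B_n$, satisfy $E_\sigma E_0W^{4/3}\le C$.*

*Proof.* Starting from Lemma 3, replace one frame at a time by its slot. We show that no replacement increases the expectation.

Given the data at all other times, $W$ is a fixed multiple of the likelihood ratio of the remaining time, computed under the posterior law of its occupied set $O$. Denote this ratio by $f_c$ for one frame at contrast $\theta_c$, by $f_1$ for one frame at $\theta_1$, and by $f_2$ for two frames at $\theta_1$. Put $\Phi(f)=E_0f^{4/3}-1\ge0$. Let $\alpha$ be the probability that two independent posterior samples of $O$ intersect.

Since $|O|\le(2h+1)^2$, all three ratios lie in a fixed bounded interval. On that interval $x^{4/3}-cx^2$ is convex. Jensen's inequality for $f_1=N_{\theta_1/\theta_c}f_c$, together with (2), gives
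$$\Phi(f_c)-\Phi(f_1)\ge c\,(E_0f_c^2-E_0f_1^2)\ge c\,(\theta_c^2-\theta_1^2)\chi\alpha .$$
Also $\Phi(f_2)\le E_0f_2^2-1\le C\alpha$. Thus $(1-\varepsilon)\Phi(f_1)+\varepsilon\Phi(f_2)\le\Phi(f_c)$ for a small $\varepsilon$ that does not depend on the posterior. ∎

Let $Y$ be the untranslated video of the slowed motion, indexed by slots. Until $\sigma$ is fixed below, every divergence is also conditional on $\sigma$. Lemma 4, (D2) and (D3) give
$$D(Y_{(0,n]})\le C+2\log n.\tag{A.3}$$

**Lemma 5** *There is a function $\eta(m)\to0$ with the following property. Let $m$ divide $n$, and let $U,U'$ be uniform on $B_b$, $b=\lceil\varepsilon m/8\rceil$, independent of each other and of everything else. Let $\hat Y$ be $Y$ translated by $U$. If $I=(jm,(j+1)m]\subset(0,n]$, and $A\subset(0,n]$ lies entirely on one side of $I$, then*
$$D(\hat Y_I\mid\hat Y_A,\ y_n+U+U')\le\eta(m).\tag{A.4}$$

*Proof.* By the ergodic theorem, $v=\lim y_t/t$ exists almost surely and is shift invariant. Put $w=\lfloor mv\rfloor$, coordinatewise, and $\Delta_i=y_{(i+1)m}-y_{im}-w$. The $\Delta_i$ are identically distributed, and $\Delta_0/m\to0$ in probability as $m\to\infty$. Starting from $U_0=U$ and $U_0'=U'$, define
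$$U_{i+1}=(U_i+\Delta_i)\bmod b,\qquad U'_{i+1}=(U'_i-\Delta_i)\bmod b,$$
$$a_i=y_{im}-U_i,\qquad a_i'=y_{im}+U_i' .$$
Every pair $(U_i,U'_{i'})$ is uniform on $B_b\times B_b$ and independent of the trajectory, $\sigma$ and $Y$.

The vector $a_{i+1}-a_i-w=\Delta_i+U_i-U_{i+1}$ lies in $b\mathbb Z^2$ and has norm $O(m)$. It therefore takes at most $C$ values. It is nonzero with probability at most $E\min\{1,2\|\Delta_0\|/b\}$, which tends to zero. The same holds for $a'$. Consequently $\mathcal A=(a_i,a_i')_{i\le J}$ has entropy at most $C\log(m+1)+J\eta(m)$, for some $\eta(m)\to0$. By (A.3) and (D2), for fixed $m$,
$$D(Y_{(0,Jm]}\mid\mathcal A)\le J\eta(m)+o(J).$$

Expand the left side by (D1) into blocks of $m$ slots, conditioning each block on all blocks on the side where $A$ lies. Consider the term for $I+im$, where $0\le i\le J-n/m$. Translate the frames by $-a_i$. Retain as conditioning only the translated slots $A+im$, the vector $a'_{i+n/m}-a_i$, and the shifted sequence $\sigma$. By (D2) and (D3), this cannot increase the term. By stationarity, the result equals the left side of (A.4). All remaining terms are nonnegative. Divide by $J$ and let $J\to\infty$. ∎

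**Lemma 6** *There are $\delta>0$ and $u_0$ such that, for each large power of two $n$, some prior $\nu_n$ on trajectories of a fixed length $\ell\in[n,2n]$ has the following properties at contrast $\theta_1$.*

1. *The step is zero on a deterministic set of frames, called free. For $u_0\le u\le\ell$, at least $\delta u$ of the first $u$ frames are free.*
2. *After an independent translation uniform on $B_n$, $\|W\|_{4/3}\le C$.*
3. *The divergence of the video given the final location is $o(\log n)$.*

*Proof.* Fix a power of two $m_0$. Partition the slots $(0,n/2]$ into blocks $I_0=(0,m_0]$ and $I_i=(2^{i-1}m_0,2^im_0]$. Partition $(n/2,n]$ into their mirror images $I_i'$. Call $\sigma$ *good* if every block $I$ has at least $\varepsilon|I|/2$ extra frames. By Hoeffding's inequality, this has probability at least $3/4$ for all $n$ if $m_0$ is large.

During each block $I$, add to the motion an independent displacement uniform on $B_{\lceil\varepsilon|I|/4\rceil}$. For good $\sigma$, carry it out by steps of norm at most one in the first $\lfloor\varepsilon|I|/4\rfloor$ extra frames of the block. The result is a legal trajectory. Declare the other extra frames free. The first $u\ge2m_0$ frames contain complete blocks with at least $\lfloor u/2\rfloor/2$ slots in total, so property 1 holds with $\delta=\varepsilon/32$. For other $\sigma$, make the displacement by a jump at the end of the block; this serves only to define averages over $\sigma$.

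Deterministic translations of individual frames preserve norms. By convexity, the bound of Lemma 4 therefore survives the displacements.

Expand the divergence given the final location by (D1). Take the blocks in decreasing order of $i$, with $I_i$ before $I_i'$. Each block is then conditioned only on blocks on one side of it. The four blocks with $i\le1$ contribute at most $Cm_0$, as one sees by revealing the trajectory.

Consider a block of index $i\ge2$ and length $m$. Let $U,U'$ be the displacements of $I_{i-1},I_{i-1}'$, which have length $m/2$. Reveal all other displacements and undo them. Every block of index at least $i$ is now translated by $U$ alone, and the final location is equivalent to $y_n+U+U'$. The revealed displacements are independent of these data. By Lemma 5, the term is at most $\eta(m)$. The total, averaged over $\sigma$, is at most
$$Cm_0+2\sum_{i\ge2}\eta(|I_i|)=o(\log n).$$
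By Markov's inequality, some good $\sigma$ satisfies both this bound and the moment bound, each multiplied by four. Fix that $\sigma$. ∎

Let $G$ be the likelihood ratio, at contrast $\theta$, of $\nu_n$ conditioned on the true final location.

**Lemma 7** *For large $n$ there is a set $\Gamma_n$ of trajectories with $\nu_n(\Gamma_n)\ge c$, whose final locations differ by at most $\delta n/10$, such that*
$$P_\gamma(G>n^{\beta/4})\le C/\log n\quad\text{for all }\gamma\in\Gamma_n.$$

*Proof.* Let $D(\theta)$ be the divergence given the final location, so that $D(\theta)\le D(\theta_1)=o(\log n)$. Let $\pi_z$ be the posterior probability that $z$ is occupied, given the final location and all other pixels. Let $G_z$ be the average of $G$ over $\omega_z$ with distribution $p$. Then
$$G=G_z\bigl(1+\theta\pi_z\xi(\omega_z)\bigr),\qquad\theta\,\partial_\theta G=\sum_z(G-G_z).$$
Write $x_z=\theta\pi_z\xi(\omega_z)$. Since $\xi$ has mean zero under $p$, and $x\log(1+x)\ge cx^2$ on the range of $x_z$,
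$$\theta D'(\theta)=\sum_zE_0\bigl[G_zx_z\log(1+x_z)\bigr]\ge c\,\theta^2\sum_zE\pi_z^2 .$$
Here both expectations also average over the final location, and $E$ refers to the video with a target.

The same inequality holds at every contrast. Also $E\pi_z^2$ is nondecreasing in the contrast, by Jensen's inequality, since resampling produces lower contrasts from higher ones. Integrating from $\theta$ to $\theta_1$ gives $\sum_zE\pi_z^2\le CD(\theta_1)$ at contrast $\theta$.

Under $P_\gamma$ the pixels are independent. The Efron–Stein inequality [4] gives
$$\operatorname{Var}_\gamma(\log G)\le\sum_zE_\gamma(\log G-\log G_z)^2\le C\sum_zE_\gamma\pi_z^2 .$$
The average of this variance over $\nu_n$ is thus $o(\log n)$. Since $x\log x\ge-1/e$, also $E|\log G|\le D(\theta)+1=o(\log n)$. With $\nu_n$-probability tending to one, therefore,
$$E_\gamma\log G\le\tfrac\beta8\log n,\qquad\operatorname{Var}_\gamma(\log G)\le\log n .$$
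For such $\gamma$, Chebyshev's inequality gives the stated tail bound. Finally, a bounded number of squares of side $\delta n/10$ cover all final locations. Keep the square that carries the most mass of these trajectories. ∎

Put $m=\lceil n^{1-2\beta}\rceil$. A *segment of size $n$* is obtained as follows. Draw a trajectory from $\nu_n(\cdot\mid\Gamma_n)$. Call its first $m$ frames the *head* and the rest the *body*. Use free frames of the head to add an independent displacement $U$, uniform on $B_{\lfloor\delta m\rfloor}$. Use free frames of the body to add an independent displacement $V$, uniform on $B_{\lfloor\delta n/2\rfloor}$. For large $n$, Lemma 6 supplies enough free frames to do both by steps of norm at most one.

**Lemma 8** *Let a segment of size $n'$ be followed by an independent segment of size $n$, where $\frac12n^{1-\beta}\le n'\le2n^{1-\beta}$. At contrast $\theta$, let $F$ be the likelihood ratio of both segments and $F^-$ that of the first. Then, for large $n$,*
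$$\|F-F^-\|_1\le C/\log n .$$
*This also holds with the displacement $V$ of the second segment fixed at any value.*

*Proof.* By convexity we may fix that displacement. Let $\mathcal G$ be generated by all frames outside the head of the second segment, and put $F^\circ=E_0[F\mid\mathcal G]$.

*The body.* Let $W$ be the likelihood ratio of the body of the second segment when that segment starts at the origin. Conditioning on the first trajectory gives $\|F^\circ-F^-\|_1\le\|W-1\|_1$.

Undo the fixed displacement $V$. The prior of the body is then at most $C(n/m)^2$ times the prior in Lemma 6(2), restricted to the same frames. Thus $\|W^{\theta_1}\|_{4/3}\le Cn^{4\beta}$. Because of $U$, two independent bodies intersect with probability at most $Cn/m^2\le Cn^{-1/2}$. Lemma 2 gives
$$\|F^\circ-F^-\|_1\le Cn^{4\beta-\lambda/2}=Cn^{-\beta}.\tag{A.5}$$

*The head.* Tile the plane by squares $Q$ of side $2(R+h)m$. Let $Q_*$ be the square containing the junction of the two segments. Write $P$ for the joint law of the construction and its video. The displacement $V$ of the first segment ensures that
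$$\max_QP(Q_*=Q)\le C(m/n')^2\le Cn^{-2\beta}.\tag{A.6}$$

Decompose $F=\sum_QF_Q$, where $F_Q$ is the contribution to (1) from trajectories with $Q_*=Q$. Within the head, $F_Q$ depends only on pixels within $(R+h)m$ of $Q$. The squares thus split into four parity classes, in each of which the $F_Q$ are independent under $P_0$ given $\mathcal G$.

Truncate each $F_Q$ at $\zeta=n^{-\beta}$. We have $\sum_QE_0[F_Q^2;F_Q\le\zeta]\le\zeta$, so the conditionally centered sum of the truncated parts has $L^2$ norm at most $2\sqrt\zeta$. The discarded parts have total mean $P(F_{Q_*}>\zeta)$. Hence
$$\|F-F^\circ\|_1\le2\sqrt\zeta+2P(F_{Q_*}>\zeta).\tag{A.7}$$

To bound the last probability, let $\tilde P$ be the law of the same construction without conditioning on $\Gamma_{n'}$ and $\Gamma_n$. Then $P\le C\tilde P$. Let $Z$ consist of the final locations of the two draws from $\nu_{n'},\nu_n$, together with the displacements $U,V$ of both segments. It determines $Q_*$.

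Under $\tilde P$, the likelihood ratio given $Z$ is a product $\tilde G$ of two ratios from Lemma 7, evaluated after undoing the known translations. That lemma gives
$$P(\tilde G>n^{\beta/2})\le C/\log n.$$
Also $\tilde E[F_Q/\tilde G\mid Z]=E_0F_Q=P(Q_*=Q)$ for every fixed $Q$. By (A.6), $E[F_{Q_*}/\tilde G]\le Cn^{-2\beta}$. Markov's inequality yields
$$P(F_{Q_*}>n^{-\beta})\le\frac C{\log n}+P\bigl(F_{Q_*}/\tilde G>n^{-3\beta/2}\bigr)\le\frac C{\log n}+Cn^{-\beta/2}.$$
Together with (A.5) and (A.7), this proves the lemma. ∎

*Absolute continuity.* Let $\mu$ concatenate independent segments of sizes
$$n_k=2^{\lceil(1-\beta)^{-k}\rceil},\qquad k\ge k_0,$$
with $k_0$ large. Consecutive sizes satisfy the hypothesis of Lemma 8. Let $W_k$ be the likelihood ratio through segment $k$. Condition on the trajectory before segment $k-1$. Translation invariance and the triangle inequality give
$$\|W_k-W_{k-1}\|_1\le C/\log n_k\le C(1-\beta)^k .$$
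Thus $W_k$ converges in $L^1$, and almost surely, to a density $W_\infty$ of $P_\mu$ with respect to $P_0$.

Changing one pixel changes every $W_k$ by a bounded factor, so $\{W_\infty>0\}$ is a tail event. Since $E_0W_\infty=1$, it has probability one. The two laws are therefore mutually absolutely continuous. By Jensen's inequality, $\rho_n\ge E_0\sqrt{W_\infty}>0$ for all $n$.

*Linear error.* Given a large $T$, choose a power of two $n\in(T/8,T/4]$ and two segments as in Lemma 8. Their total length is at most $T$. Form two priors by fixing the last displacement at $V=0$ and at $V=(\lfloor\delta n/2\rfloor-1,0)$. Both have the same $F^-$, so their video laws are within $C/\log n$ in total variation.

By Lemma 7, the final location lies within $\delta n/10+o(n)$ of $y^*+V$, for a fixed $y^*$. The two sets of final locations are thus at least $\delta n/4$ apart. Under one of the two priors, any tracker errs by at least $\delta n/8$ with probability at least $1/2-o(1)$. Hence $\mathcal E_T\ge cT$. ∎

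### Proof of Theorem 1(b)

Use the prior attaining $K_T(\theta_c)$. Given the frames before $t$, let $f_t$ be the likelihood ratio of frame $t$, and let $\pi_t(x)$ be the probability that $x$ is occupied in that frame. The ratio $f_t$ is bounded by a constant and has mean one. By (2), conditionally on the past,
$$E_0[f_t\log f_t]\ge c\operatorname{Var}_0f_t\ge c\,\theta_c^2\chi\sum_x\pi_t(x)^2.$$
By (D1) and (A.1), some $t\le T$ therefore satisfies $E\sum_x\pi_t(x)^2\le C\log T/T$.

If $\|\hat y_{t-1}-y_{t-1}\|\le r$, then the target in frame $t$ meets the square of radius $r+R+h$ around $\hat y_{t-1}$. By the Cauchy–Schwarz inequality, this has probability at most $C(r+1)\sqrt{\log T/T}$. For large $T$, this is at most $1/2$ when $r$ is a small multiple of $\sqrt{T/\log T}$. ∎

### Proof of Theorem 2

Here constants depend only on $p,q,a$. Divide time into blocks of $\tau=\lceil h/R\rceil$ frames.

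*Upper bound.* Let $g_j$ be the location in the first frame of block $j$, rounded down to $h\mathbb Z^2$. Throughout the block, the target lies within $3h$ of $g_j$. Starting from the origin, the sequence $g$ makes steps of norm at most $R+2h$. There are thus at most $(5+2R/h)^2$ choices per block.

For $n$ a multiple of $\tau$, score each such sequence by the sum of $\xi(\omega_z)$ over its windows of radius $3h$. This is a linear function of the window histograms, with at most $49h^2n$ bounded independent terms. Its mean is zero under $P_0$. Under $P_\gamma$, the true sequence has mean at least $\theta\chi ah^2n$.

Accept if the best score, found by dynamic programming, exceeds half this value. By Hoeffding's inequality, both error probabilities are at most
$$\exp\Bigl(\frac{2n}\tau\log(5+2R/h)-c\,\theta^2h^2n\Bigr).$$
Since $\tau^{-1}\log(5+2R/h)\le C\log(1+R/h)$, statement 3 of Lemma 1 holds whenever $\theta^2$ exceeds the right side of (6).

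*Lower bound.* Benjamini, Pemantle and Peres [2] construct an integer process with steps $\pm1$ such that, given its past, it takes any specified value $k$ steps later with probability at most $Ck^{-3/4}$. Let $X_j\in\mathbb Z^2$ have two independent coordinates of this kind, with $X_0=0$. For an independent copy $X'$ and $0=j_0<j_1<\dots<j_k$,
$$P\bigl(\|X_{j_i}-X'_{j_i}\|\le7\text{ for all }i\bigr)\le\prod_{i=1}^kC(j_i-j_{i-1})^{-3/2}.\tag{A.8}$$

Keep one shape fixed. If $R\le h$, move with velocity $R(X_j-X_{j-1})$ during block $j$. Two copies can overlap in that block only if $\|X_j-X'_j\|\le4$.

If $R>h$, then $\tau=1$. Put $r=\lfloor R/2\rfloor$ and $y_j=rX_j+U_j$ for $j\ge1$, with independent $U_j$ uniform on $B_{r+1}$. Overlap now requires $\|X_j-X'_j\|\le7$. Given $X,X'$, overlaps occur independently, each with probability at most $C(h/R)^2$.

In both cases, two copies share at most $9h^2\tau$ pixels per block. Set $s=\exp(9\theta^2\chi h^2\tau)-1$. By (2), $E_0W^2$ is at most the mean of $(1+s)^N$, where $N$ counts the blocks with overlap. Expand over subsets of these blocks and sum (A.8). For any number of frames,
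$$E_0W^2\le\sum_{k\ge0}\bigl(Cs\min\{1,h^2/R^2\}\bigr)^k.$$
The series converges if $\theta^2h^2\le c\log(1+R/h)$. Then $-2\log\rho_n\le K_n\le\log E_0W^2$ is bounded in $n$. By Lemma 1, such a contrast is not supercritical. ∎
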